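# PolyResidue: Subquadratic Exact Polynomial Attention via Small Prime Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial attention is fast because its kernel has a finite feature map. We ask whether it remains easier than quadratic when that feature map is longer than the context. This happens already when the head size $h$ and the degree $p$ are logarithmic in the context length $n$. We show that it does. For every constant $c$ there is a $\delta>0$ such that causal polynomial attention with $h,p\le c\log n$ and arbitrary $B$-bit entries can be computed exactly in randomized time $n^{2-\delta}\,\mathrm{poly}(B,\log n)$.

The algorithm first shrinks all entries to constant size by computing modulo powers of small primes. It then applies a block-based lower triangular multiplication algorithm for small alphabets. The logarithmic range is sharp: under the Strong Exponential Time Hypothesis, no truly subquadratic algorithm exists if one of $h,p$ is $\Omega(\log n)$ and the other is $\omega(\log n)$.

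The same algorithm approximates softmax attention in truly subquadratic time when the head size and the logits are $O(\log n)$. It also computes $N\times N$ integer permanents, and solves Max-3-SAT on $N$ variables, in randomized time $(2-\varepsilon)^N$ up to polynomial factors.

## 1 Introduction

Attention on $n$ tokens is defined through an $n\times n$ matrix of weights, and much work has gone into computing its output without forming this matrix. Kernel based transformers (Katharopoulos et al., 2020; Choromanski et al., 2021) write each weight as an inner product of short feature vectors. PolySketchFormer (Kacham et al., 2024) follows this approach with a polynomial in place of softmax. Given $\mathbf Q,\mathbf K,\mathbf V$ of shape $n\times h$ and an even degree $p$, causal polynomial attention outputs

$$\mathrm{diag}\big(\mathsf{lt}((\mathbf Q\mathbf K^{\mathsf T})^p)\mathbf 1\big)^{-1}\,\mathsf{lt}((\mathbf Q\mathbf K^{\mathsf T})^p)\,\mathbf V. \tag{1}$$

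Here powers are entrywise and $\mathsf{lt}$ zeroes the entries above the diagonal. The kernel has $D=\binom{h+p-1}{p}$ features, so (1) can be computed with $O(nDh)$ operations. Kacham et al. conclude that polynomial attention avoids the known hardness of softmax, and they use sketches to reduce $D$.

This reasoning requires $D<n$, which fails in a natural range of parameters. For one key to outweigh $n$ keys whose scores are half as large, we need $p\ge\log n$. To fit $n$ well separated unit keys, we need $h=\Omega(\log n)$. At $h=p=c\log n$ we have $D=n^{2c-o(1)}$. The sketching guarantee does not help here. Its error is a multiple of $\|\mathbf q\|^p\|\mathbf k\|^p$, and on that scale a key at cosine $1/2$ has weight $n^{-c}$. Learned sketches (Qin et al., 2026) also produce feature maps, and Opazo (2026) gives simple tasks on which every nonnegative kernel needs $2^{\Omega(h)}$ features. We therefore ask:

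*Can polynomial attention be computed in truly subquadratic time when its feature map is much longer than the context?*

For softmax with $h=O(\log n)$, Alman & Song (2023) give an almost linear time approximation when the entries are $o(\sqrt{\log n})$. They also prove a lower bound under the Strong Exponential Time Hypothesis (SETH) for entries of order $\sqrt{\log n}$, to which we return in Section 5. For polynomially large entries, Gupta et al. (2025) obtain a truly subquadratic algorithm at constant head size, and SETH-hardness at head size $2^{\Theta(\log^* n)}$.

Two other lines of work come close to our question. The polynomial method solves several inner product problems in dimension $c\log n$ in truly subquadratic time (Abboud et al., 2015; Alman & Williams, 2015; Chan & Williams, 2016). These algorithms are for Boolean vectors, and their saving in the exponent tends to zero as the entries grow. Algorithms for multivariate multipoint evaluation (Kedlaya & Umans, 2011; Bhargava et al., 2022) handle large entries, but take at least as much time as there are coefficients, which here is $D$.

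We answer the question positively by joining these two methods. We first reduce the entries to $\{0,\dots,R-1\}$ for a constant $R$. Repeated Chinese remaindering for this purpose is due to Kedlaya and Umans, and its combination with prime powers and Taylor expansion is due to Bhargava et al. We truncate the expansion at a small fraction of the number of variables, so that the whole reduction costs a factor of only $n^{O(c/\sqrt R)}$.

We then solve the resulting instances by the sampling and interpolation technique of Alman and Williams. We apply it to a whole histogram at once, which makes the saving decay very slowly with the alphabet size. For a large constant $R$ the saving exceeds the cost of the reduction. We call the combined algorithm *PolyResidue*.

Logarithms are to base 2, $\mathbb N$ contains $0$, and $0^0=1$. Running times are on a RAM with words of $O(\log n)$ bits. Constant factors may depend on parameters declared to be fixed.

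## 2 Shrinking the Entries with Prime Powers

Our reduction splits an inner product into pieces, so we work with products of polynomial kernels. Throughout, $t\ge\max(2,\log n)$ is a power of two.

**Definition 2.1** (Instance)**.** An *instance* consists of matrices $\mathbf Q,\mathbf K\in\mathbb Z^{n\times t}$, a vector $\mathbf v\in\mathbb Z^n$, a group size and exponents. The group size is a power of two $g\le t$, and it divides $[t]$ into consecutive groups $G$. The exponents $p_G\in\mathbb N$ satisfy $\sum_Gp_G\le t$. The *kernel* and the *output* of the instance are

$$\kappa(\mathbf q,\mathbf k)=\prod_G\langle\mathbf q_G,\mathbf k_G\rangle^{p_G},\qquad o_i=\sum_{j\le i}\kappa(\mathbf q_i,\mathbf k_j)\,v_j\quad(i\in[n]).$$

One column of unnormalized polynomial attention is an instance with a single group.

**Definition 2.2** (Small instance)**.** An instance is *$R$-small* if the entries of $\mathbf Q$ and $\mathbf K$ lie in $\{0,\dots,R-1\}$, the group size is at most $R^3$, and $0\le v_j\le R^t$ for all $j$.

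**Theorem 2.3.** *Fix a power of two $R\ge2^{32}$. The output of an instance with $B$-bit entries and group size $g$ can be computed from the outputs of $2^{2t/\sqrt R}\,\mathrm{poly}(B,t)$ instances that are $R$-small. The reduction is deterministic and takes time $n\,2^{2t/\sqrt R}\,\mathrm{poly}(B,t)$. The new instances have group size $\min(g,R^3)$, and if $g\le R^3$ then no exponent increases.*

The proof is in Appendix A. We describe one step, which passes from $R^2$-small to $R$-small instances.

The output has $O(t\log R)$ bits, and the primes $P\le R$ have product at least $2^R$. It therefore suffices to find the output modulo each $P^{d+1}$, with $d=O(t\log R/R)$. Write every entry as its residue modulo $P$ plus a multiple of $P$, and expand the kernel. Terms that use more than $d$ of the multiples vanish. Only $2^{O(t\log^2R/R)}$ terms remain. Each is a kernel of the residues, times a function of the query, times a function of the key.

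The groups are needed to keep the output short. With a single group it would have about $t\log t$ bits however small the entries were, and the recursion would stop before reaching a constant alphabet.

## 3 A Fast Algorithm for LT Multiplication over Small Alphabets

For the small instances that we need, the kernel depends only on how often each kind of coordinate pair occurs.

**Definition 3.1** (Tally kernel)**.** Let $\Sigma$ be an alphabet with $|\Sigma|\ge2$, and let $\lambda_1,\dots,\lambda_t:\Sigma\times\Sigma\to[m]$ be labelings, given as tables. The *tally* $T(a,b)\in\mathbb N^m$ of $a,b\in\Sigma^t$ has coordinates

$$T_\nu(a,b)=|\{\ell:\lambda_\ell(a_\ell,b_\ell)=\nu\}|.$$

A *tally kernel* has the form $\kappa(a,b)=F(T(a,b))$. Here $F$ is an integer valued function on $\{\tau\in\mathbb N^m:\|\tau\|_1=t\}$ that can be evaluated in time $\mathrm{poly}(t)$.

We sample a $\gamma$ fraction of the positions to estimate the tally, and replace $F$ by a polynomial that agrees with it near the estimate. This gives a short random feature map. Its inner product equals $\kappa(a,b)$ *exactly*, except with probability exponentially small in $t$. We can therefore add up the features of a whole block of keys and still expect the correct sum. Fast rectangular matrix multiplication then handles all pairs of a query and a block together.

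For the causal mask we treat diagonal blocks directly, as in the lower triangular (LT) multiplication algorithm of Kacham et al. (2024).

**Theorem 3.2.** *Fix $\Sigma$ and $\gamma\in\{1/8,1/16,\dots\}$. Suppose that*

$$m\le\gamma^3t/5\qquad\text{and}\qquad(|\Sigma|/\gamma)^{5\gamma t}\le n^{0.1}. \tag{2}$$

*Let $\kappa$ be a tally kernel, let $a_i,b_i\in\Sigma^t$, and let $v_i$ be integers of $\mathrm{poly}(t)$ bits, for $i\in[n]$. With probability at least $1-\eta$, all the sums $\sum_{j\le i}\kappa(a_i,b_j)v_j$ can be computed in time*

$$n^2\,2^{-\gamma^3t/3}\,\mathrm{poly}(t)\log(2/\eta).$$

The proof is in Appendix B. For $t=O(\log n)$, the second condition in (2) allows $\gamma$ of order $1/\log|\Sigma|$. The saving thus decays only polylogarithmically in the alphabet size, while the loss in Theorem 2.3 decays polynomially.

## 4 PolyResidue

PolyResidue applies Theorem 2.3 and solves each resulting instance by Theorem 3.2. We also state its guarantee for a product of inner products, which we use in Section 5.

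**Theorem 4.1.** *Fix $c\ge1$. Let $\gamma$ be the largest of $1/2,1/4,\dots$ with $1700\,c\,\gamma\log(1/\gamma)\le1$, and let*

$$\delta=c\gamma^3/4=\Theta\big(c^{-2}\log^{-3}(2c)\big).$$

*Let $h,p\le c\log n$, and let $\mathbf Q,\mathbf K,\mathbf V\in\mathbb Z^{n\times h}$ have $B$-bit entries. Let $\mathbf M$ be one of the following matrices:*

*(a) $\mathbf M=(\mathbf Q\mathbf K^{\mathsf T})^p$, where $p$ may be even or odd;*

*(b) $\mathbf M_{i,j}=\prod_{\ell=1}^{h/2}(\mathbf Q_{i,2\ell-1}\mathbf K_{j,2\ell-1}+\mathbf Q_{i,2\ell}\mathbf K_{j,2\ell})$, where $h$ is even.*

*Then $\mathsf{lt}(\mathbf M)[\mathbf V\ \mathbf 1]$ can be computed exactly, with probability at least $1-1/n$, in time $n^{2-\delta}\,\mathrm{poly}(B,\log n)$. In particular, so can the attention output (1).*

*Proof.* Let $t$ be the power of two in $[c\log n,2c\log n)$, and let $R=\gamma^{-8}$. Since $\gamma\le2^{-15}$, we have $R\ge2^{32}$. We may assume $t\ge R^3$, as otherwise $n$ is bounded.

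Pad the queries and keys with zeros to length $t$. Each column of the product is then the output of an instance. In case (a) the group size is $t$. In case (b) it is $2$, with exponent $1$ on the original groups and $0$ on the padding. Theorem 2.3 produces $2^{2\gamma^4t}\,\mathrm{poly}(B,t)$ instances that are $R$-small. We check that they have tally kernels.

In case (a) the groups have size $R^3$. Take $\Sigma=\{0,\dots,R-1\}$, and give a position $\ell\in G$ the label $(G,a_\ell b_\ell)$. We need $m=(t/R^3)R^2=\gamma^8t$ labels, and

$$F(\tau)=\prod_G\Big(\sum_xx\,\tau_{G,x}\Big)^{p_G}.$$

In case (b) all exponents are $0$ or $1$. Take $\Sigma=\{0,\dots,R-1\}^2$, and let both positions of a group hold the pair of entries of that group. Label the first position by $\langle\mathbf q_G,\mathbf k_G\rangle^{p_G}$ and the second by $1$. We need $m\le2R^2\le2\gamma^8t$ labels, and $F(\tau)=\prod_xx^{\tau_x}$.

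In both cases $m\le\gamma^3t/5$ and $|\Sigma|\le\gamma^{-16}$, so

$$(|\Sigma|/\gamma)^{5\gamma t}\le2^{85\gamma t\log(1/\gamma)}\le n^{170c\gamma\log(1/\gamma)}\le n^{0.1}.$$

Apply Theorem 3.2 with $1/\eta$ equal to $n$ times the total number of small instances. Up to a factor $\mathrm{poly}(B,\log n)$, the total time is

$$n^2\,2^{2\gamma^4t-\gamma^3t/3}\le n^2\,2^{-\gamma^3t/4}\le n^{2-\delta}.\qquad\square$$

**Non-causal attention.** Place all keys first, followed by the queries with zero values. The causal algorithm on these $2n$ tokens computes the unmasked product.

**Constants.** The result is asymptotic. The saving $\delta$ is tiny and the hidden constants are enormous, so PolyResidue is not a practical replacement for sketching.

### 4.1 The Logarithmic Range Is Sharp

The Orthogonal Vectors (OV) problem asks whether two lists of $N$ Boolean vectors contain an orthogonal pair, one from each list. The OV hypothesis states that for every $\varepsilon>0$ there is a $C$ such that OV in dimension $C\log N$ has no randomized $O(N^{2-\varepsilon})$ algorithm. It follows from SETH for randomized algorithms (Impagliazzo et al., 2001; Williams, 2005).

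**Theorem 4.2.** *Let $h=h(n)$ and $p=p(n)$ be computable in time $O(n)$, with $p$ even and $h,p\le n^{o(1)}$. Suppose that*

$$\min(h,p)=\Omega(\log n)\qquad\text{and}\qquad\max(h,p)=\omega(\log n).$$

*Under the OV hypothesis, there is no $\varepsilon>0$ for which (1) can be computed exactly in randomized time $O(n^{2-\varepsilon})$. This holds even if all entries lie in $\{0,\dots,p\}$.*

The proof is in Appendix C. For $h,p=\Omega(\log n)$, the two theorems give a dichotomy in terms of the feature dimension. Polynomial attention is truly subquadratic when $D=n^{O(1)}$, and it requires time $n^{2-o(1)}$ when $D=n^{\omega(1)}$.

## 5 Consequences

**Softmax attention.** We absorb the scaling of the logits into $\mathbf Q$.

**Corollary 5.1.** *Fix $c\ge1$. Let $\mathbf Q,\mathbf K,\mathbf V$ have $B$-bit fixed-point entries, with $h\le c\log n$, $|\langle\mathbf q_i,\mathbf k_j\rangle|\le c\log n$ and $|\mathbf V_{i,j}|\le1$. With high probability, causal or non-causal softmax attention can be computed to entrywise error $n^{-c}$ in time $n^{2-\delta'}\mathrm{poly}(B,\log n)$, where $\delta'>0$ depends only on $c$.*

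*Proof.* Let $L=c\log n$ and $p=\lceil8L\rceil-1$. On $[-L,L]$, the degree $p$ Taylor polynomial of $\exp$ has relative error at most

$$\xi=\mathrm e^{2L}\frac{L^{p+1}}{(p+1)!}\le\mathrm e^{2L}(\mathrm e/8)^{8L}\le\mathrm e^{-6L}.$$

Substituting it for $\exp$ changes each normalized output by at most $2\xi/(1-\xi)\le n^{-c}$. Scale the inputs to integers and apply Theorem 4.1(a), with constant $8c$, to each of the $p+1$ powers. $\square$

Alman & Song (2023) prove under SETH that for every $\varepsilon>0$ there are constants $C,C_a,C_b$ for which time $O(n^{2-\varepsilon})$ is impossible. Their instances have $h=C\log n$, error $n^{-C_a}$, and entries at most $C_b\sqrt{\log n}$, which in their scaling gives logits at most $C_b^2\log n$. Corollary 5.1 shows that this order of quantifiers is necessary: every fixed choice of the three constants admits a truly subquadratic algorithm.

**Two exponential time problems.** The best earlier bounds that we know are $2^{N-\Omega(\sqrt N)}$ for the integer permanent (Li, 2023) and $2^{N-N/\mathrm{polylog}\,N}$ for Max-3-SAT (Alman et al., 2016). Exponential savings for the permanent were known over small rings and modulo suitable powers of small primes (Björklund & Williams, 2019; Björklund et al., 2017).

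**Corollary 5.2.** *Let $\varepsilon=2^{-52}$. The permanent of an $N\times N$ matrix of $B$-bit integers can be computed in randomized time $2^{(1-\varepsilon)N}\mathrm{poly}(N,B)$. Max-3-SAT with $N$ variables and $M$ clauses can be solved in randomized time $2^{(1-\varepsilon)N}\mathrm{poly}(N,M)$.*

*Proof.* By padding we may assume that $N$ is even. Use $n=2^{N/2+1}$ tokens: a key for each $y\in\{0,1\}^{N/2}$, followed by a query with value $0$ for each $x\in\{0,1\}^{N/2}$. We apply Theorem 4.1(b) with $c=4$, for which $\gamma=2^{-17}$ and $\delta=2^{-51}$. This allows $2\log n=N+2$ factors.

For a matrix $\mathbf A=[\mathbf A_1\ \mathbf A_2]$, the formula of Ryser (1963) reads

$$\mathrm{per}(\mathbf A)=\sum_x(-1)^{|x|}\sum_y(-1)^{|y|}\prod_{\ell=1}^N\big\langle((\mathbf A_1x)_\ell,\,1),\ (1,\,(\mathbf A_2y)_\ell)\big\rangle.$$

The theorem computes all the inner sums at once, with values $v_y=(-1)^{|y|}$.

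For Max-3-SAT, the number of satisfied clauses is a cubic integer polynomial $f(x,y)$. The absolute values of its coefficients sum to at most $W=9M$. Every monomial contains at most one $x$ variable or at most one $y$ variable. Setting $x_0=y_0=1$, we can therefore write

$$f(x,y)=\sum_{\ell=0}^{N/2}x_\ell\,\alpha_\ell(y)+\sum_{\ell=0}^{N/2}y_\ell\,\beta_\ell(x),\qquad|\alpha_\ell(y)|,\ |\beta_\ell(x)|\le W.$$

For $z=2^{N+1}$ we have

$$z^{W+x_\ell\alpha_\ell(y)}=\big\langle(1-x_\ell,\,x_\ell),\ (z^W,\,z^{W+\alpha_\ell(y)})\big\rangle,$$

and similarly for the terms $y_\ell\beta_\ell(x)$. Hence $z^{(N+2)W+f(x,y)}$ is a product of $N+2$ factors as in case (b), with entries of $O(NW)$ bits. Its sum over all $x,y$, written in base $z$, lists the number of assignments attaining each value of $f$. $\square$

The second statement refutes, for randomized algorithms, the hypothesis that Max-3-SAT needs time $2^{(1-o(1))N}$ (see Lincoln et al., 2018). The decomposition of $f$ is special to degree three, and the corollary does not contradict SETH.

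## 6 Conclusions and Directions for Future Work

Polynomial attention is easier than quadratic well beyond the range in which its feature map can be written down. For head size and degree at least logarithmic, and assuming the OV hypothesis, the boundary lies between polynomial and superpolynomial feature dimension.

Several questions remain: (i) the best dependence of $\delta$ on $c$, (ii) whether the sampling in Theorem 3.2 can be derandomized, and (iii) the complexity when one of $h,p$ is $o(\log n)$ and the other is large. Our algorithm also relies on the binary representation of its inputs, and we do not know whether arithmetic circuits can achieve the same saving.

## A Proof of Theorem 2.3

We use two standard estimates. First, $\sum_{P\le R}\ln P>0.84R$ for $R\ge101$, where $P$ ranges over primes (Rosser & Schoenfeld, 1962). In particular, $\prod_{P\le R}P\ge2^R$. Second, $\binom Nk\le(\mathrm eN/y)^y$ for every real $y>0$ with $k\le y\le N$.

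**Lemma A.1.** *Let $R\ge2^{32}$ be a power of two. The output of an $R^2$-small instance with group size $g$ can be computed from the outputs of at most $R\,2^{t/\sqrt R}$ instances that are $R$-small, in time $n\,\mathrm{poly}(t,R)$ per new instance. Their group size is $\min(g,R^3)$, and if $g\le R^3$ then no exponent increases.*

*Proof.* Each group inner product is at most $R^6\cdot R^4$. Since $n\le2^t$,

$$0\le o_i\le n\cdot R^{2t}\cdot R^{10t}\le R^{13t}.$$

Let $y=13t\log R/R$ and $d=\lfloor y\rfloor$. Then $y<t$, so $d+1\le t$. Moreover,

$$\prod_{P\le R}P^{d+1}\ge2^{R(d+1)}>R^{13t}.$$

By the Chinese remainder theorem, it suffices to compute each $o_i$ modulo $P^{d+1}$ for every prime $P\le R$.

Fix $P$. Write $\mathbf q=\bar{\mathbf q}+P\mathbf q'$ and $\mathbf k=\bar{\mathbf k}+P\mathbf k'$, where the barred vectors have entries in $\{0,\dots,P-1\}$. Then

$$\langle\mathbf q_G,\mathbf k_G\rangle=\langle\bar{\mathbf q}_G,\bar{\mathbf k}_G\rangle+P\sum_{\ell\in G}q'_\ell k_\ell+P\sum_{\ell\in G}\bar q_\ell k'_\ell.$$

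For $\alpha\in\mathbb N^t$, write $\mathbf x^\alpha=\prod_\ell x_\ell^{\alpha_\ell}$ and $|\alpha|=\sum_\ell\alpha_\ell$. The multinomial theorem gives

$$\kappa(\mathbf q,\mathbf k)=\sum_{\alpha,\beta}C_{\alpha,\beta}\,P^{|\alpha|+|\beta|}\,\big(\mathbf q'^{\alpha}\bar{\mathbf q}^{\beta}\big)\big(\mathbf k^{\alpha}\mathbf k'^{\beta}\big)\prod_G\langle\bar{\mathbf q}_G,\bar{\mathbf k}_G\rangle^{p_G-|\alpha_G|-|\beta_G|}. \tag{3}$$

The sum is over $\alpha,\beta\in\mathbb N^t$ with $|\alpha_G|+|\beta_G|\le p_G$ for every $G$. Each $C_{\alpha,\beta}$ is a product of multinomial coefficients, and hence an integer.

Modulo $P^{d+1}$, only the terms with $|\alpha|+|\beta|\le d$ remain. Their number is at most

$$\binom{2t+d}{d}\le\binom{3t}{d}\le(3\mathrm et/y)^y\le R^y.$$

For each remaining term, form an instance with queries $\bar{\mathbf q}_i$, keys $\bar{\mathbf k}_j$, the exponents shown in (3), and values

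$$\big(v_j\,\mathbf k_j^{\alpha}\,\mathbf k_j'^{\beta}\big)\bmod P^{d+1}\ \in\ [0,R^t].$$

Suppose we have the outputs of these instances over the integers. Multiply the $i$-th output of each by $C_{\alpha,\beta}P^{|\alpha|+|\beta|}\mathbf q_i'^{\alpha}\bar{\mathbf q}_i^{\beta}$ and sum over the terms. By (3), the result is congruent to $o_i$ modulo $P^{d+1}$.

If $g\le R^3$, these instances are already $R$-small. Otherwise, divide each group into groups of size $R^3$, and expand each power of a sum by the multinomial theorem. This writes each kernel as an integer combination of kernels on the new groups, with the same total degree. Since $t/R^3\le y$, the number of exponent vectors is at most

$$\binom{t+t/R^3}{t/R^3}\le(3\mathrm et/y)^y\le R^y.$$

Over all primes, the number of instances is at most

$$R\cdot R^{2y}=R\,2^{26t\log^2R/R}\le R\,2^{t/\sqrt R},$$

because $26\log^2R\le\sqrt R$ for $R\ge2^{32}$. All integers involved have $\mathrm{poly}(t,R)$ bits, which gives the time bound. $\square$

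*Proof of Theorem 2.3.* Let $X=t(2B+\log t+1)+B+2$. The outputs satisfy

$$|o_i|\le n\,2^B(t\,2^{2B})^t\le2^{X-2}.$$

Let $R_j=R^{2^j}$, and let $L\ge0$ be the least index with $R_L\ge X$. Then $R_L\le\max(R,X^2)=\mathrm{poly}(B,t)$.

For each prime $P\le R_L$, replace all entries of $\mathbf Q,\mathbf K,\mathbf v$ by their residues in $\{0,\dots,P-1\}$. The resulting instance is $R_L$-small, since $g\le t\le R_L$. Its output gives each $o_i$ modulo $P$. The product of these primes is at least $2^X$, so the residues determine $o_i$, including its sign.

Now apply Lemma A.1 recursively with parameters $R_{L-1},\dots,R_0$. The number of instances at any level is at most

$$R_L\prod_{j<L}R_j\,2^{t/\sqrt{R_j}}\le R_L^2\,2^{2t/\sqrt R}.$$

Here we used $\prod_{j<L}R_j\le R_L$ and $\sum_jR_j^{-1/2}\le2/\sqrt R$. There are $L+1=O(\log X)$ levels, and each instance costs $n\,\mathrm{poly}(B,t)$ time to create and to recombine. The claims about group sizes and exponents follow from the lemma. $\square$

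## B Proof of Theorem 3.2

We use the theorem of Coppersmith (1982) that an $N\times N^{0.17}$ matrix and an $N^{0.17}\times N$ matrix can be multiplied with $N^2\,\mathrm{polylog}\,N$ field operations. See Williams (2014) for an exposition covering finite fields. Working modulo enough primes, we can multiply such integer matrices in time $N^2$ times a polynomial in $\log N$ and the entry length.

We may assume that $n$, and hence $t$, is larger than any given constant. In particular, $u=\gamma t$ is an integer.

**An interpolating polynomial.** Put $L_{-1}=0$, and for $k\ge0$ define

$$L_k(x)=\prod_{i=1}^k\Big(1-\frac{x^2}{i^2}\Big)=(-1)^k\binom{x-1}{k}\binom{x+k}{k},\qquad E_k=L_k-L_{k-1}.$$

These polynomials have degree at most $2k$ and take integer values at integers. For an integer $x$ and $k\ge|x|$, we have $L_k(x)=\mathbb 1[x=0]$. Consequently,

$$E_k(x)=0\ \text{ for }k>|x|,\qquad\sum_{k=0}^{|x|}E_k(x)=\mathbb 1[x=0].$$

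Define a polynomial in $m$ variables, of total degree at most $4u$, by

$$\Lambda(\mathbf x)=\sum_{k_1+\dots+k_m\le2u}\ \prod_{\nu=1}^mE_{k_\nu}(x_\nu).$$

Let $\mathbf x\in\mathbb Z^m$ with $\|\mathbf x\|_1\le2u$. Only terms with $k_\nu\le|x_\nu|$ for every $\nu$ can be nonzero, and all such terms occur in the sum. The sum therefore factors, and

$$\Lambda(\mathbf x)=\mathbb 1[\mathbf x=0]. \tag{4}$$

At any integer point with $\|\mathbf x\|_1\le2t$, we can evaluate $\Lambda$ in time $\mathrm{poly}(t)$. It is the sum of the coefficients of $1,z,\dots,z^{2u}$ in $\prod_\nu\sum_{k\le2u}E_k(x_\nu)z^k$.

**A random kernel.** Sample $u$ positions from $[t]$, independently and uniformly. Let $\hat T(a,b)$ be $1/\gamma$ times the tally of the sampled positions, counted with multiplicity. Define

$$\tilde\kappa(a,b)=\sum_{\tau\in\mathbb N^m,\ \|\tau\|_1=t}F(\tau)\ \mathbb 1\big[\|\hat T(a,b)-\tau\|_1\le u\big]\ \Lambda\big(T(a,b)-\tau\big). \tag{5}$$

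Fix $a,b$ and suppose that $\|\hat T-T\|_1\le u$. Then $\tau=T$ passes the test in (5), and every $\tau$ that passes satisfies $\|T-\tau\|_1\le2u$. By (4), $\tilde\kappa(a,b)=F(T)=\kappa(a,b)$.

For each $\mathbf w\in\{\pm1\}^m$, the quantity $\langle\mathbf w,\hat T\rangle/t$ is an average of $u$ independent signs with mean $\langle\mathbf w,T\rangle/t$. By Hoeffding's inequality, it exceeds its mean by more than $\gamma$ with probability at most $\exp(-u\gamma^2/2)$. A union bound over $\mathbf w$ and the first condition in (2) give

$$\Pr[\tilde\kappa(a,b)\ne\kappa(a,b)]\le2^m\exp(-\gamma^3t/2)\le2^{-\gamma^3t/2}. \tag{6}$$

Since $m\le u$, the number of terms in (5) is at most $\binom{t+m}{m}\le\binom{2t}{u}\le(2\mathrm e/\gamma)^u\le n^{0.1}$. Each value of $\tilde\kappa$ is thus an integer of $\mathrm{poly}(t)$ bits, computable in time $n^{0.1}\mathrm{poly}(t)$.

**A short feature map.** Fix the sample and the string $b$. The test in (5) depends on at most $u$ positions of $a$. Each coordinate of $T(a,b)$ is a sum of functions of single positions of $a$, and $\Lambda$ has degree at most $4u$. Hence $\tilde\kapp(\cdot,b)$ is a sum of functions that each depend on at most $5u$ positions.

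Call one symbol of $\Sigma$ zero. For $\sigma\in\Sigma^t$, let $S(\sigma)$ be its set of nonzero positions, and let $\sigma|_U$ be obtained by zeroing the positions outside $U$. Define

$$\phi_\sigma(a)=\mathbb 1\big[a|_{S(\sigma)}=\sigma\big],\qquad\psi_\sigma(b)=\sum_{U\subseteq S(\sigma)}(-1)^{|S(\sigma)\setminus U|}\,\tilde\kappa(\sigma|_U,b).$$

Möbius inversion gives $\tilde\kappa(a,b)=\sum_\sigma\phi_\sigma(a)\psi_\sigma(b)$. The alternating sum vanishes on any function that ignores some position of $S(\sigma)$. Thus $\psi_\sigma=0$ whenever $|S(\sigma)|>5u$.

We keep only the remaining features. Their number is

$$r\le|\Sigma|^{5u}\sum_{i\le5u}\binom ti\le\Big(\frac{\mathrm e|\Sigma|}{5\gamma}\Big)^{5u}\le n^{0.1}.$$

Each $\psi_\sigma(b)$ needs at most $2^{5u}\le n^{0.1}$ evaluations of $\tilde\kappa$. The features of all tokens therefore take time $n^{1.3}\mathrm{poly}(t)$.

**Block multiplication.** Let $s=\lceil2^{\gamma^3t/3}\rceil\le n^{0.1}$. Divide the context into $n'=\lceil n/s\rceil\ge n^{0.9}$ consecutive blocks of at most $s$ tokens. Form the $n\times r$ matrix with rows $\phi(a_i)$. Form also the $r\times n'$ matrix whose column for block $J$ is $\sum_{j\in J}v_j\psi(b_j)$. The $(i,J)$ entry of their product is

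$$\sum_{j\in J}\tilde\kappa(a_i,b_j)\,v_j.$$

Since $r\le(n')^{0.17}$, we can compute this product with at most $s$ applications of Coppersmith's algorithm, in time $(n^2/s)\,\mathrm{poly}(t)$.

By (6), each entry differs from $\sum_{j\in J}\kappa(a_i,b_j)v_j$ with probability at most $s\,2^{-\gamma^3t/2}\le1/4$. Repeat the computation with $O(\log(n/\eta))$ independent samples, and take the most frequent value of each entry. With probability at least $1-\eta$, all entries are then correct.

Finally, for each $i$, add the entries of the blocks that precede the block containing $i$. Compute the at most $s$ remaining terms with $j\le i$ directly. The total time is

$$\big(n^2/s+n^{1.3}+ns\big)\,\mathrm{poly}(t)\log(2/\eta),$$

and the first term dominates. $\square$

## C Proof of Theorem 4.2

Suppose that (1) can be computed in time $O(n^{2-\varepsilon})$, with $0<\varepsilon<1$. Choose $\theta>0$ with $\min(h,p)\ge\theta\log n$ for all large $n$. Fix any $C$, and consider an OV instance with $N$ vectors per list in dimension $d\le C\log N$. Let $n=2N+1$. We count the orthogonal pairs with $N^{\varepsilon/3+o(1)}$ calls to the attention algorithm.

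**Power sums.** Given $N$ queries and $N$ keys with $h-1$ coordinates, one call computes all the sums $\sum_j\langle\mathbf q_i,\mathbf k_j\rangle^p$, as follows. Append a coordinate equal to $1$ in every query and $0$ in every given key. Start the context with a token whose key is $(0,\dots,0,1)$ and whose value is $1$. Follow it with the given keys, and then with the given queries, whose tokens have zero keys. All other values are $0$, and the first $N+1$ tokens have query $(0,\dots,0,1)$. The output for the $i$-th given query is

$$\Big(1+\sum_j\langle\mathbf q_i,\mathbf k_j\rangle^p\Big)^{-1}.$$

**Products of powers.** Suppose the vectors have at most $h-2$ coordinates, divided into $u$ groups with inner products $x_1,\dots,x_u$. Let $e_1,\dots,e_u\in\mathbb N$ have sum at most $p$. Put $x_0=1$ and $e_0=p-\sum_{w\ge1}e_w$. Then

$$p!\prod_{w=1}^ux_w^{e_w}=\sum_{\substack{0\le\mu_w\le e_w\\ w=0,\dots,u}}(-1)^{p-\sum_w\mu_w}\prod_{w=0}^u\binom{e_w}{\mu_w}\cdot\Big(\sum_{w=0}^u\mu_wx_w\Big)^p. \tag{7}$$

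Indeed, the right side is a mixed finite difference of order $(e_0,\dots,e_u)$ in $\mu$. It annihilates every monomial of degree $p$ except $\prod_w\mu_w^{e_w}$.

Each $\sum_w\mu_wx_w$ is an inner product, obtained by scaling the query groups and appending one coordinate. So $(p+1)\prod_{w\ge1}(e_w+1)$ calls compute the sum of $\prod_wx_w^{e_w}$ over all pairs. Below, the unscaled entries and $e_1,\dots,e_u$ are nonnegative and bounded by constants. For large $n$, all entries in these calls therefore lie in $\{0,\dots,p\}$.

**The case $h\ge p$.** Here $h=\omega(\log n)$. Choose a constant $\ell$ with $C/\ell\le\min(\theta/2,\varepsilon/3)$. Pad the Boolean vectors with zeros and cut them into $u=\lceil d/\ell\rceil$ pieces of $\ell$ bits.

Encode a query piece by its indicator vector in $\{0,1\}^{2^\ell}$. Encode a key piece by the indicator vector of the set of patterns orthogonal to it. Then $x_1\cdots x_u$ indicates orthogonality of the original vectors.

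For large $n$, the degree $u$ is at most $p$, and the number of coordinates $u2^\ell=O(\log n)$ is at most $h-2$. Identity (7) needs $(p+1)2^u\le N^{\varepsilon/3+o(1)}$ calls.

**The case $p>h$.** Here $p=\omega(\log n)$. We pack several bits into one coordinate, an idea used for OV by Williams (2018). Choose a constant $\ell$ with $C/\ell\le\theta/2$. Then choose a constant $g$ such that $Z=g\ell+1$ satisfies $4C\log Z/g\le\varepsilon/3$. Cut the vectors into $u=\lceil d/(g\ell)\rceil$ pieces, each consisting of $g$ rows of $\ell$ bits.

Encode a query row $(a_0,\dots,a_{\ell-1})$ as $\sum_ia_iZ^i$, and a key row $(b_0,\dots,b_{\ell-1})$ as $\sum_ib_iZ^{\ell-1-i}$. Each piece becomes a group of $g$ integers. No carries occur when the inner product $x_w$ of two encoded pieces is computed in base $Z$. Hence $x_w<Y:=Z^{2\ell}$, and the digit of $x_w$ at position $\ell-1$ is the inner product of the original pieces.

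By interpolation on $\{0,\dots,Y-1\}$, there is a rational polynomial $f$ of degree less than $Y$ that indicates whether this digit is zero. The orthogonality indicator $\prod_wf(x_w)$ expands into at most $Y^u$ monomials, each with exponents less than $Y$.

For large $n$, their degrees are at most $uY=O(\log n)$, which is at most $p$. The number of coordinates is $ug\le(\theta/2)\log N+g\le h-2$. By (7), the number of calls is at most

$$(p+1)Y^{2u}=O\big(p\,N^{4C\log Z/g}\big)\le N^{\varepsilon/3+o(1)}.$$

In both cases all numbers have $N^{o(1)}$ bits. Repeating each call $O(\log N)$ times makes all calls correct with high probability. We have solved OV in time $O(N^{2-\varepsilon/2})$ for every $C$, contradicting the OV hypothesis. $\square$
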